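# Localization of Arbitrary Point Clouds from an Incomplete Euclidean Distance Matrix: A Sharp Threshold for Noise-Level Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each squared distance between $n$ nodes in $\mathbb R^d$ is measured with probability $p$, in Gaussian noise of variance $\nu^2$. Zhang, Liu and Lei [1] bounded the error per entry of SVD-MDS by a multiple of $(\zeta+\nu)\sqrt{d/(np)}$, where $\zeta$ is the largest squared distance. Their lower bound does not contain $\zeta$. We determine the cost of removing $\zeta$, along with every other assumption on the configuration. We allow the estimator to name at most $s$ nodes that it declines to localize, and set $s_*=d\log(np)/|\log(1-p)|$. For fixed $d$, $p\le1/2$ and large $np$, the minimax error on the other nodes is infinite when $s\le(1-\varepsilon)s_*$. It is of order $\nu\sqrt{d/(np)}$ when $(1+\varepsilon)s_*\le s\le n/16$. A fixed number of convex programs attain this rate with $s=O(s_*)$. The upper bounds rest on a stability inequality for Euclidean distance matrices whose constant does not depend on the geometry of the nodes.

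## I. Introduction

Sensor localization and molecular conformation both require coordinates to be computed from a few inaccurate distances. The squared distances form a *Euclidean distance matrix* (EDM). Once this matrix is estimated, classical *multidimensional scaling* (MDS) supplies the coordinates. The main statistical task is therefore to complete the EDM.

Existing guarantees fall roughly into three groups. The first assumes bounded entries and gives an error that grows with the bound. The analysis in [1] of the SVD-MDS method of Drineas *et al.* [2] is of this kind, as is [3]. The second assumes a favorable configuration, such as an incoherent, well-conditioned or random one [4]–[7]. The third allows degenerate instances and recovers only a large submatrix. Its results either concern exact data [8], [9], or leave an error per entry as large as that of a single measurement [10].

Zhang, Liu and Lei proved a lower bound of order $\nu\sqrt{d/(np)}$ for a class of low-rank matrices containing the EDMs, and called for methods that do better than SVD-MDS at low noise. Their minimax problem has no bound on the entries, although their upper bound needs one. This raises the question of whether the rate $\nu\sqrt{d/(np)}$ can be reached with no assumption on the nodes at all.

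There is a simple obstruction. If a node has no measured distance to a remote group of nodes, then a displacement too small to be noticed locally can change its squared distances to that group by any amount. One must give up either the remote group or all such nodes. Balancing these two losses in each of $d$ directions gives about $d\log(np)/p$ nodes.

We show that this obstruction gives the exact answer, including the leading constant. With slightly fewer abstentions, no finite error can be guaranteed. With slightly more, the rate $\nu\sqrt{d/(np)}$ holds for every configuration, on a set of nodes chosen from the data. The expected degree $np$ need only be a large constant. The proof reduces the weights of a few nodes so that none has high leverage. These nodes are left out of the output, but their measurements are used to locate the others.

Section II states the problem and an algorithm. Section III proves the stability inequality and the upper bounds. Section IV proves the matching lower bounds, and Section V concludes.

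## II. Localization with Abstention

### A. Problem Formulation

Let the rows $x_1,\dots,x_n$ of $X$ be arbitrary points of $\mathbb R^d$, and let $D_{ij}=\|x_i-x_j\|^2$. We observe $\Omega$ and
$$Y=\Omega\odot(D+\mathcal E).\tag{1}$$
Here $\Omega$ is the adjacency matrix of the random graph $G(n,p)$ with $p\le1/2$. The symmetric matrix $\mathcal E$ is independent of $\Omega$ and has independent $N(0,\nu^2)$ entries above the diagonal. This is the model of [1], without its uninformative diagonal. The parameters $d$, $p$ and $\nu>0$ are known.

An estimator returns a set $\hat S\subseteq[n]$ and a matrix $\hat D$ indexed by $\hat S$. Its error is $\|\hat D-D_{\hat S}\|_F$, where $M_S$ denotes a principal submatrix. Abstention from individual entries, for bounded matrices, was studied in [11].

An *EDM* is the squared-distance matrix of points in a Euclidean space of any dimension. EDMs form a convex cone with a semidefinite description. We write $i\sim j$ if $\Omega_{ij}=1$, use $\|\cdot\|$ and $\|\cdot\|_*$ for the spectral and nuclear norms, and put
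$$\|M\|_\Omega=p^{-1/2}\|\Omega\odot M\|_F,$$
with $\Omega$ restricted to the index set of $M$. We also set
$$k=np,\quad L=\log k,\quad \bar p=-\log(1-p),\quad s_*=\frac{dL}{\bar p},\quad \eta=\nu\sqrt{\frac{dn}{p}}.$$
Note that $p\le\bar p\le2p$. In the notation $m=pn^2$ of [1], $\eta/n=\nu\sqrt{dn/m}$.

Throughout, $d$ and $\varepsilon\in(0,1]$ are fixed, and $k$ exceeds a constant depending on them. The notation $o(\cdot)$ refers to $k\to\infty$, uniformly in $n$, $\nu$, and all configurations and weights. *With high probability* (w.h.p.) means with probability $1-o(1)$. The positive constants $c,C$ are absolute unless they carry subscripts.

### B. Reweighted Least-Squares Approach

The method uses two subroutines. Each takes a reference EDM $D^0$ on a set $V\subseteq[n]$ and parameters $\alpha,\mu>0$.

**Weights.** For $w\in(0,1]^V$ and $W=\operatorname{diag}(w)$, define the *score* of node $i$ by
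$$\ell_i=\min_{a\perp w}\Big\{\|e_i-a\|^2-\frac1{2\mu}a^TWD^0Wa\Big\}.\tag{2}$$
If the rows of $X^0$ realize $D^0$, then
$$-\tfrac12a^TWD^0Wa=\|(WX^0)^Ta\|^2\ge0\qquad(a\perp w).\tag{3}$$
Thus $\ell_i$ is an affine version of the ridge leverage score [12]. The subroutine $\mathrm{Weights}(D^0,\alpha,\mu)$ returns $w$ such that
$$\ell_i\le\alpha\ \text{ for all }i,\qquad \ell_i=\alpha\ \text{ whenever }w_i<1.\tag{4}$$
Lemma 1 obtains such weights by convex minimization. It is a variant of the coherence-reducing reweighting of Cohen *et al.* [13].

**Prune.** Translate $X^0$ so that $\sum_iw_i^2x_i^0=0$. Let $\sigma_r$ and $\phi_r$ be the nonzero singular values and the left singular vectors of $WX^0$. Let $U$, with rows $u_i$, have as its orthonormal columns $w/\|w\|$ and the vectors $\phi_r$ with $\sigma_r^2\ge4\mu/\varepsilon$.

Let $V_0\subset V_1\subset\cdots$ consist of the $n_b=\min(2^b\lceil1/\alpha\rceil,|V|)$ nodes of largest score, stopping when $V_b=V$. Put $\kappa=\varepsilon/(40\log(40/\varepsilon))$. In the graph induced on $V$, call $i$ *regular* if

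- (P1) $\sum_{j\sim i}u_ju_j^T\succeq2\kappa pI$;
- (P2) $\sum_{j\sim i}\ell_j\le8(d+3)p$;
- (P3) $i$ has at most $8pn_b$ neighbors in $V_b$, for every $b$.

Given $Z\subseteq V$, the subroutine $\mathrm{Prune}(\Omega,Z)$ deletes $Z$ and the irregular nodes. It then repeatedly deletes any node with more than $\kappa p/(2\alpha)$ deleted neighbors, as in [14]. It returns the set $K$ of remaining nodes.

**Algorithm 1.**

1. *Split.* Write the observed graph as a union of independent random graphs $\Omega_1,\dots,\Omega_{13}$ of density $p'$, where $(1-p')^{13}=1-p$. To do so, draw the labels of each observed edge from their conditional law. Below, $p,\bar p,L,\eta$ refer to density $p'$. Set $\varepsilon=1$, $\alpha=\bar p/(10L)$ and $\mu=L\eta$.
2. *Fit.* For $t=1,2$, let $\tilde D_t$ minimize $\|Y-D'\|_{\Omega_t}$ over all EDMs $D'$.
3. *Screen.* Let $w=\mathrm{Weights}(\tilde D_1,\alpha,\mu)$ and $F=\Omega_2\odot\big(W(\tilde D_1-\tilde D_2)W\big)$. Solve the linear program
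$$\min\Big\{\sum_{i,j}F_{ij}^2(1-z_i-z_j)_+\ :\ z\ge0,\ \sum_iz_i\le L^{4/5}/p\Big\}.$$
Set $Z=\{i:z_i\ge1/4\}$, $K=\mathrm{Prune}(\Omega_2,Z)$, $S_2=\{i\in K:w_i=1\}$ and $\hat D_2=(\tilde D_1)_{S_2}$.
4. *Refine.* For $t=3,\dots,13$, put $\mu_t=L^{(14-t)/10}\eta$, $w=\mathrm{Weights}(\hat D_{t-1},\alpha,\mu_t)$ and $K=\mathrm{Prune}(\Omega_t,\emptyset)$. Let $\tilde D_t$ minimize $\|(W(Y-D')W)_K\|_{\Omega_t}$ over all EDMs $D'$. Set $S_t=\{i\in K:w_i=1\}$ and $\hat D_t=(\tilde D_t)_{S_t}$.
5. Return $\hat S=S_{13}$, $\hat D=\hat D_{13}$, and the $d$-dimensional classical MDS embedding $\hat X$ of $\hat D$.

The least-squares problems are semidefinite programs of the type introduced in [15]. Their minima are attained: translating each connected component to contain the origin makes a minimizing sequence bounded. We assume that all convex programs are solved exactly.

## III. Performance Analysis

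We first compare the error on all pairs with the error on the measured pairs. We then apply this comparison to two estimators. The supporting lemmas are in the appendices.

### A. Stability Inequality for EDMs

**Theorem 1 (Stability).** *For every configuration in $\mathbb R^d$, w.h.p. there is a set $S$ with $|S|\ge n-(1+\varepsilon)s_*$ such that every EDM $D'$ satisfies*
$$\|(D'-D)_S\|_F\le C_\varepsilon\|D'-D\|_\Omega.\tag{5}$$

**Remark 1.** One set $S$ serves for all $D'$, of any embedding dimension. The constant depends on neither $X$ nor $d$. The right side includes edges that leave $S$.

Algorithm 1 requires a version in which the weights come from an approximate EDM.

**Proposition 1.** *Fix $V$ with $|V|\ge n/2$, an EDM $D^0$ on $V$, $\mu>0$, and $\alpha$ with $\bar p/(10L)\le\alpha\le\bar p/((1+\varepsilon)L)$. Fix weights whose scores satisfy $\ell_i\le\alpha$ and $\sum_i\ell_i\le d+3$. W.h.p., for every $Z$ with $|Z|\le4L^{4/5}/p$, the set $K=\mathrm{Prune}(\Omega,Z)$ has the following two properties.*

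*First, $|V\setminus K|\le2|Z|+2/p$. Second, for all EDMs $D',D''$, the matrices*
$$H=(W(D''-D')W)_K,\qquad H^0=(W(D'-D^0)W)_K$$
*satisfy*
$$\|H\|_F\le C_\varepsilon\|H\|_\Omega+L^{-1/9}\big(\mu+\|H^0\|_F\big).\tag{6}$$
*The probability bound is uniform in $\mu$.*

*Proof.* Work on the event of Lemma 3, which gives the first property.

**Step 1: A low-leverage subspace.** By Lemma 1(a), $\|u_i\|^2\le(1+\varepsilon/4)\ell_i$. Let $N$ be the part of $WX^0$ belonging to the singular values with $\sigma_r^2<4\mu/\varepsilon$. The same formula gives $\|N\|^2\le C_\varepsilon\mu$, and $\|N_i\|^2\le C_\varepsilon\mu\ell_i$ for each row $N_i$.

We have $\sum_{i\in V\setminus K}\|u_i\|^2\le2\alpha|V\setminus K|=o(1)$. Define
$$\tilde u_i=\Big(\sum_{j\in K}u_ju_j^T\Big)^{-1/2}u_i\qquad(i\in K).$$
The matrix $\tilde U$ with these rows has orthonormal columns. Using Lemma 3(b),
$$\|\tilde u_i\|^2\le2\ell_i,\qquad\sum_{j\in K,\,j\sim i}\tilde u_j\tilde u_j^T\succeq\kappa pI.\tag{7}$$
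From now on, restrict all node indices to $K$. Let $P=\tilde U\tilde U^T$ and $Q=I-P$. Since $Qw=0$, (3) shows that
$$B^0=-QWD^0WQ,\qquad B'=-QWD'WQ,\qquad B''=-QWD''WQ$$
are positive semidefinite. Moreover, $B^0=2QNN^TQ$. Row $i$ of $QN$ has norm at most $\|N_i\|+\|\tilde u_i\|\|N\|$. Therefore $B^0_{ii}\le C_\varepsilon\mu\ell_i$.

**Step 2: Using the zero diagonal.** Let $\Gamma=(I-P/2)H\tilde U$, with rows $\gamma_i$. Then
$$H=\tilde U\Gamma^T+QHQ+\Gamma\tilde U^T,\tag{8}$$
$$\|\Gamma\|_F^2=\|QHP\|_F^2+\tfrac14\|PHP\|_F^2\le\tfrac12\|H\|_F^2.\tag{9}$$
Since $H_{ii}=0$, we have $(QHQ)_{ii}=-2\langle\tilde u_i,\gamma_i\rangle$. In the seminorm $|B|=(\sum_iB_{ii}^2/\ell_i)^{1/2}$, (7) and (9) give
$$|B'-B''|=|QHQ|\le2\|H\|_F.$$
The same argument applied to $H^0$ gives $|B^0-B'|\le2\|H^0\|_F$. Step 1 gives $|B^0|\le C_{d,\varepsilon}\mu$. Hence the numbers
$$h_i=\frac{\|\gamma_i\|}{\sqrt{\ell_i}}+\frac{B'_{ii}+B''_{ii}}{\ell_i}$$
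satisfy
$$\sum_i\ell_ih_i^2\le C_{d,\varepsilon}\big(\|H\|_F^2+\|H^0\|_F^2+\mu^2\big).\tag{10}$$

Denote the three terms in (8), in order, by $H^{(0)},H^{(1/2)},H^{(1)}$. Each has the form
$$H^{(a)}_{ij}=\sqrt{\ell_i\ell_j}\,\langle f_i,g_j\rangle,\qquad\|f_i\|\le\sqrt2\,h_i^a,\quad\|g_j\|\le\sqrt2\,h_j^{1-a}.\tag{11}$$
For $a=0,1$, this follows from (7). For $a=1/2$, take Gram vectors $b_i'$ and $b_i''$ of $B'$ and $B''$. Then use $f_i=(b_i',b_i'')/\sqrt{\ell_i}$ and $g_j=(b_j',-b_j'')/\sqrt{\ell_j}$.

**Step 3: Comparing the norms.** With $\Xi=\Omega/p-\mathbf1\mathbf1^T$,
$$\|H\|_\Omega^2-\|H\|_F^2=\sum_{a,b\in\{0,1/2,1\}}\ \sum_{i,j\in K}\Xi_{ij}H^{(a)}_{ij}H^{(b)}_{ij}.$$
By (7), each of the terms $a=b=0$ and $a=b=1$ equals
$$\sum_i\gamma_i^T\Big(\frac1p\sum_{j\in K,\,j\sim i}\tilde u_j\tilde u_j^T-I\Big)\gamma_i\ge-(1-\kappa)\|\Gamma\|_F^2.$$
By (9), these two terms together are at least $-(1-\kappa)\|H\|_F^2$.

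In the other seven terms, $\tau=a+b$ belongs to $\{1/2,1,3/2\}$. Taking tensor products in (11) gives
$$H^{(a)}_{ij}H^{(b)}_{ij}=\ell_i\ell_j\langle f_i,g_j\rangle,\qquad\|f_i\|\le2h_i^\tau,\quad\|g_j\|\le2h_j^{2-\tau}.$$
Lemma 3(c) with $q=2/\tau$ bounds each such term in absolute value by $C_dL^{-1/4}\sum_i\ell_ih_i^2$. Together with (10), this yields
$$\kappa\|H\|_F^2\le\|H\|_\Omega^2+C_{d,\varepsilon}L^{-1/4}\big(\|H\|_F^2+\|H^0\|_F^2+\mu^2\big).$$
For large $k$, absorb the $\|H\|_F^2$ term on the right and take square roots. This proves (6). ∎

*Proof of Theorem 1.* Let $\alpha=\bar p/((1+\varepsilon/2)L)$ and $w=\mathrm{Weights}(D,\alpha,\mu)$. The matrix $WX$ has rank at most $d$, so Lemma 1(a) gives
$$\sum_i\big(\ell_i-w_i^2/\|w\|^2\big)\le d,$$
with nonnegative summands. In particular, $\sum_i\ell_i\le d+1$. By (4), at most $(d+1)/\alpha=o(n)$ weights are below one, so $\|w\|^2\ge n/2$. The display now improves this count to
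$$\frac d{\alpha-2/n}=(1+\varepsilon/2+o(1))s_*.$$

Apply Proposition 1 with $\varepsilon/2$ in place of $\varepsilon$, with $Z=\emptyset$, and with $D$ as both the reference and the first EDM. The set $S=\{i\in K:w_i=1\}$ omits at most $(1+\varepsilon)s_*$ nodes, because $2/p=o(s_*)$. Since $w_i\le1$, this set satisfies (5) with an extra term $\mu$ on the right.

Now take $\mu=1,1/2,1/3,\dots$. Each resulting event has probability $1-o(1)$, uniformly in $\mu$. So does the event that infinitely many of them occur. On that event some set $S$ recurs infinitely often, and it satisfies (5). ∎

### B. Error Bound at the Threshold

**Theorem 2.** *There is an estimator such that, for every configuration in $\mathbb R^d$, w.h.p.*
$$|\hat S|\ge n-(1+\varepsilon)s_*,\qquad\frac1n\|\hat D-D_{\hat S}\|_F\le C_\varepsilon\,\nu\sqrt{\frac{dn}m}.$$

*Proof.* Let $\tilde D$ minimize $\|Y-D'\|_\Omega$ over the EDMs of configurations in $\mathbb R^d$. Lemma 4 gives $\|\tilde D-D\|_\Omega\le C_0\eta$ w.h.p. Let $C_\varepsilon$ be the constant in (5). Call a set $A$ *admissible* if every EDM $D'$ with $\|D'-\tilde D\|_\Omega\le C_0\eta$ satisfies
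$$\|(D'-\tilde D)_A\|_F\le3C_\varepsilon C_0\eta.$$
This property depends only on the data. Let $\hat S$ be a largest admissible set, and let $\hat D=\tilde D_{\hat S}$.

Applying (5) to both $D'$ and $\tilde D$ shows that the set $S$ of Theorem 1 is admissible. Thus $|\hat S|\ge|S|$. Taking $D'=D$ in the definition gives the error bound. ∎

### C. Error Bound for the Convex Algorithm

The estimator of Theorem 2 is not computationally efficient. Algorithm 1 has the same error rate and omits only a constant factor more nodes.

**Theorem 3.** *For every configuration in $\mathbb R^d$, w.h.p. the output of Algorithm 1 satisfies*
$$|\hat S|\ge n-Cs_*,\qquad\frac1n\|\hat D-D_{\hat S}\|_F\le C\nu\sqrt{\frac{dn}m}.$$
*If $J$ is the centering matrix on $\hat S$ and $X_{\hat S}$ contains the retained rows of $X$, then also*
$$\frac1{|\hat S|}\big\|J(\hat X\hat X^T-X_{\hat S}X_{\hat S}^T)J\big\|_F\le C\nu\sqrt{\frac{dn}m}.$$

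*Proof.* Splitting changes $s_*$ and $\eta$ by constant factors, so we use the parameters of the split graphs. We may assume that Lemma 6 holds for all thirteen graphs. Each $\Omega_t$ is independent of $(\mathcal E,\Omega_1,\dots,\Omega_{t-1})$. Proposition 1 therefore applies conditionally to weights computed from earlier graphs.

**Step 1: The initial fits.** For the analysis only, let $w^*=\mathrm{Weights}(D,5\alpha,\mu)$, with scores $\ell_i^*$. Let $K^*$ be the corresponding output of $\mathrm{Prune}(\Omega_1,\emptyset)$. As in the proof of Theorem 1, the set $S^*=\{i\in K^*:w_i^*=1\}$ omits at most $CdL/p$ nodes. Put
$$\Delta=\tilde D_1-D,\qquad x=\|\Delta\|_{\Omega_1},\qquad H^*=(W^*\Delta W^*)_{K^*}.$$
Proposition 1 gives $\|H^*\|_F\le Cx+L^{-1/9}\mu$. Optimality of $\tilde D_1$ gives
$$x^2\le2p^{-1}\langle\Omega_1\odot\mathcal E,\Delta\rangle.$$
By Lemma 6(a), pairs inside $S^*$ contribute at most $C\eta(\|H^*\|_F+x)$. By Lemma 6(b) and Cauchy–Schwarz, the other pairs contribute at most $C\sqrt L\,\eta x$. Hence $x^2\le C\sqrt L\,\eta x+C\eta\mu$, so $x\le C\sqrt L\,\eta$. The same argument applies to $\tilde D_2$. Thus
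$$\|H^*\|_F\le2L^{-1/9}\mu,\qquad\|\tilde D_2-D\|_{\Omega_2}\le\mu.\tag{12}$$

**Step 2: Comparing the weights.** Let $Z^*$ consist of the nodes outside $K^*$ and the nodes whose row in $H^*$ has norm greater than $\mu\sqrt\alpha$. By (12),
$$|Z^*|\le2/p+4L^{-2/9}/\alpha\le L^{4/5}/p.$$
Let $w$ and $\ell$ be the weights and scores in the screening step. Then $\sum_{j\in Z^*}\ell_j\le\alpha|Z^*|=o(1)$. We claim that $w_j\le w_j^*$ on $A=[n]\setminus Z^*$.

Suppose instead that $\lambda=\max_{j\in A}w_j/w_j^*>1$, with the maximum attained at $i$. Then $w_i^*<1$, so $\ell_i^*=5\alpha$. By Lemma 1(c), some $a\perp w$ supported on $A$ satisfies
$$\|e_i-a\|^2-\frac1{2\mu}a^TW\tilde D_1Wa\le2\alpha.$$
Set $a'=\lambda^{-1}(W^*)^{-1}Wa$ and $y=e_i-a'$. Then $a'\perp w^*$. Also $y=\lambda^{-1}(W^*)^{-1}W(e_i-a)$, so $\|y\|\le\|e_i-a\|$. By (3),
$$\|y\|^2-\frac1{2\mu}a'^TW^*\tilde D_1W^*a'\le2\alpha,\qquad\|y\|^2\le2\alpha.$$
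Since $H^*_{ii}=0$ and $i\notin Z^*$,
$$a'^TH^*a'=-2\langle H_i^*,y\rangle+y^TH^*y\le(2\sqrt2+2)\alpha\mu.$$
Using $a'$ in (2) gives $\ell_i^*\le(3+\sqrt2)\alpha<5\alpha$. This contradiction proves the claim.

It follows that $\|(W\Delta W)_A\|_F\le\|H^*\|_F=o(\mu)$. By Lemma 5(b), $\sum_i\ell_i\le d+3$.

**Step 3: Screening.** The matrix $(W\Delta W)_A$ is independent of $\Omega_2$. Markov's inequality gives $\|(W\Delta W)_A\|_{\Omega_2}\le\mu$ w.h.p. With (12), this yields $\|F_A\|_F^2\le4p\mu^2$.

The indicator of $Z^*$ is feasible for the linear program and has value $\|F_A\|_F^2$. For $i,j\notin Z$, we have $1-z_i-z_j>1/2$. Therefore
$$|Z|\le4L^{4/5}/p,\qquad\|F_{[n]\setminus Z}\|_F^2\le8p\mu^2.$$
Using (12) again, $\|(W\Delta W)_K\|_{\Omega_2}\le C\mu$. Apply Proposition 1 with $D^0=D'=\tilde D_1$ and $D''=D$. Writing $\delta_t=\|\hat D_t-D_{S_t}\|_F$, we obtain
$$\delta_2\le C\mu=o(\mu_3).$$

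**Step 4: Refinement.** Suppose that $\delta_{t-1}=o(\mu_t)$. By Lemma 5(b), the scores in round $t$ sum to at most $d+3$. Put $H=(W(\tilde D_t-D)W)_K$ and $x=\|H\|_{\Omega_t}$. Proposition 1 with $D^0=\hat D_{t-1}$, $D'=D$ and $D''=\tilde D_t$ gives
$$\|H\|_F\le Cx+2L^{-1/9}\mu_t.$$
Optimality of $\tilde D_t$ and Lemma 6(a) give $x^2\le C\eta(\|H\|_F+x)$. Combining the two inequalities,
$$\delta_t\le\|H\|_F\le C\eta+CL^{-1/9}\mu_t.$$
For $t\le12$, this is $o(\mu_{t+1})$. For $t=13$, it is at most $C\eta$.

Screening and each refinement remove at most $(d+3)/\alpha+10L^{4/5}/p\le Cs_*$ nodes. This proves the bound on $|\hat S|$. Since $s_*=o(n)$, it also verifies the condition $|V|\ge n/2$ in every round.

Finally, $\hat X\hat X^T$ is a best rank-$d$ approximation of the positive semidefinite matrix $-\frac12J\hat DJ$. Its distance from the true centered Gram matrix $-\frac12JD_{\hat S}J$, which has rank at most $d$, is therefore at most $\|J(\hat D-D_{\hat S})J\|_F\le\delta_{13}$. ∎

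### D. Comparison and Discussion

*1) Comparison with [1] and [3].* The bound in [1] is $C(\zeta+\nu)\sqrt{dn/m}$. The bound in [3] also grows with $\zeta$ and has a logarithmic factor. Theorems 2 and 3 have neither feature, and their errors tend to zero with $\nu$. They also do without the condition $m\ge n\log n$. They omit a fraction $O(d\log(np)/(np))$ of the nodes, which Section IV shows to be unavoidable.

*2) Comparison with [10].* The closest earlier result is that of Kelner *et al.* From $rn^{1+o(1)}$ entries of an arbitrary rank-$r$ matrix, they recover 99% of its rows and columns, with error at most the Frobenius norm of the full noise matrix. In model (1), this is about $\nu$ per entry, and their partial completion theorem does not identify the accurate submatrix. Here the error is smaller by a factor of order $\sqrt{np/d}$, the submatrix is returned, and its size is optimal. Their algorithm is faster and covers general low-rank matrices.

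*3) Comparison with [8] and [9].* These papers ask when exact distances determine almost all of an arbitrary point set. Girão *et al.* treat $d=1$, and Barnes *et al.* show that $p>n^{-2/(d+4)}$ suffices in general. Such uniqueness statements give no bound on the amplification of noise. Inequality (5) gives that bound, and implies uniqueness on $S$ when its right side vanishes. We do not claim that $s_*$ is optimal for exact data.

## IV. Minimax Lower Bound

Let $\mathfrak R(s)$ be the infimum of the numbers $B$ for which some estimator satisfies
$$\inf_{X\in\mathbb R^{n\times d}}\mathbb P\Big\{|\hat S|\ge n-s\ \text{ and }\ \frac1n\|\hat D-D_{\hat S}\|_F\le B\Big\}\ge\frac12.$$
If there is no such $B$, set $\mathfrak R(s)=\infty$.

**Theorem 4 (Sharp threshold).** *For $p\le1/2$ and $np\ge k_0(d,\varepsilon)$,*
$$\mathfrak R(s)=\infty\qquad\text{if }\ s\le(1-\varepsilon)s_*,$$
$$c\,\nu\sqrt{\frac{dn}m}\le\mathfrak R(s)\le C_\varepsilon\,\nu\sqrt{\frac{dn}m}\qquad\text{if }\ (1+\varepsilon)s_*\le s\le\frac n{16}.$$

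**Remark 2.** The lower bound in [1] uses matrices that need not be EDMs. The present bounds use point configurations. The case $s=0$ shows that the minimax risk over unbounded entries, as defined in [1], is infinite even on EDMs.

*Proof.* The upper bound is Theorem 2. Both lower bounds come from one construction.

**Step 1: A random configuration.** Choose disjoint groups $A_1,\dots,A_d$ of $t$ nodes each, with $dt\le n/2$. Place the nodes of $A_a$ at $\Lambda e_a$. Call the other nodes *free*, and place free node $i$ at $h\theta_i/(2\Lambda)$, where the $\theta_{ia}$ are independent uniform signs. For free $i$ and $j\in A_a$,
$$D_{ij}=b-h\theta_{ia},\qquad b=\Lambda^2+\frac{dh^2}{4\Lambda^2}.$$
Squared distances between free nodes are at most $dh^2/\Lambda^2$. After fixing $h$, take $\Lambda$ so large that replacing the means of these measurements by zero changes the joint law of the signs and the data by at most $1/k$ in total variation. We work with the modified law.

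Given the data, the signs are independent. The posterior log-odds of $\theta_{ia}$ is
$$\Theta_{ia}=-\frac{2h}{\nu^2}\sum_{j\in A_a,\,j\sim i}(Y_{ij}-b).$$
Call $(i,a)$ *ambiguous* if $|\Theta_{ia}|\le1$. Both signs then have posterior probability at least $1/4$. The ambiguity events are independent and have a common probability $\pi$. If $n\pi\to\infty$, then w.h.p. there are at least $n\pi/4$ ambiguous pairs for each $a$.

Fix any estimator, and condition on the data and its output. For each free $i\in\hat S$ and each $a$, at least one value of $\theta_{ia}$ gives
$$\sum_{j\in A_a\cap\hat S}(\hat D_{ij}-D_{ij})^2\ge h^2|A_a\cap\hat S|.\tag{13}$$
For ambiguous pairs, the events (13) are thus conditionally independent, each with probability at least $1/4$.

**Step 2: Below the threshold.** Let $s\le(1-\varepsilon)s_*$ and $t=\lfloor s/d\rfloor+1$. A pair $(i,a)$ is ambiguous whenever $i$ has no neighbor in $A_a$. Hence, for every $h$,
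$$n\pi\ge n(1-p)^t\ge\frac{k^\varepsilon}{2p}.$$
This tends to infinity and is much larger than $s\le dL/p$.

Suppose that $|\hat S|\ge n-s$. Since $dt>s$, some group $A_a$ meets $\hat S$. At least $n\pi/8$ retained free nodes are ambiguous for that group. W.h.p. one of them satisfies (13), so the Frobenius error is at least $h$. Averaging over the signs and letting $h$ be arbitrarily large gives $\mathfrak R(s)=\infty$.

**Step 3: The error rate.** Let $s\le n/16$, $t=\lfloor n/(2d)\rfloor$ and $h=\nu/(5\sqrt{pt})$. Then
$$\mathbb E|\Theta_{ia}|\le\frac{2h}{\nu^2}\big(hpt+\nu\sqrt{pt}\big)<\frac12,$$
so $\pi\ge1/2$. Suppose that $|\hat S|\ge n-s$. Since $s\le dt/4$, at least $d/2$ groups retain at least $t/2$ nodes. For each of them, at least $n/8-s\ge n/16$ retained free nodes are ambiguous. W.h.p. at least one eighth of these pairs satisfy (13). Hence
$$\|\hat D-D_{\hat S}\|_F^2\ge c\,dn\,h^2t\ge c'\eta^2.$$
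Averaging over the signs completes the proof. ∎

## V. Conclusion

For arbitrary point clouds, the minimax localization error jumps from infinity to order $\nu\sqrt{dn/m}$ when the number of permitted abstentions passes $d\log(np)/|\log(1-p)|$. Reweighted convex least squares attains this rate within a constant factor of the threshold. We have not optimized the constants, and the required value of $np$ is large. It remains open whether an efficient algorithm can reach the exact threshold, and what happens when $d$ grows with $np$.

## Appendix A: Lemmas Used for Proof of Theorem 1

**Lemma 1 (Weights and scores).** *Use the notation of Section II-B.*

*(a) The scores satisfy*
$$\ell_i=\frac{w_i^2}{\|w\|^2}+\sum_r\frac{\sigma_r^2}{\sigma_r^2+\mu}\phi_r(i)^2.$$

*(b) If $\alpha|V|>1$, then weights satisfying (4) can be found by convex minimization.*

*(c) If $\sum_{j\in A}\ell_j\le1/2$ and $i\notin A$, then the minimum in (2) over vectors vanishing on $A$ is at most $2\ell_i$.*

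*Proof.* Put $v_j=(x_j^0,1)$ and $\Sigma=\sum_jw_j^2v_jv_j^T+\mu\operatorname{diag}(I,0)$. Substituting $y=e_i-a$ and using (3), we see that $\ell_i$ is the least squared norm of a solution $(y,\xi)$ of
$$\sum_jy_jw_jv_j+\sqrt\mu\,(\xi,0)=w_iv_i.$$
Thus $\ell_i=w_i^2v_i^T\Sigma^{-1}v_i$. After the translation in Section II-B, $\Sigma$ is block diagonal, which gives (a).

For (c), note that $w_j^2v_jv_j^T\preceq\ell_j\Sigma$. Removing the terms with $j\in A$ therefore leaves a matrix that dominates $\Sigma/2$.

For (b), we use a potential of the kind used for radial isotropic position [16]. Write $w_i^2=e^{-\tau_i}$ and minimize
$$\Phi(\tau)=\log\det\Sigma+\alpha\sum_i\tau_i\qquad\text{over }\tau\ge0.$$
By Cauchy–Binet, the first term is the logarithm of a sum of exponentials of affine functions, so it is convex. The Schur complement of the last entry $\|w\|^2$ of $\Sigma$ dominates $\mu I$. Hence $\Phi\ge\text{const}+(\alpha-1/|V|)\sum_i\tau_i$, and a minimizer exists. Since $\partial_i\Phi=\alpha-\ell_i$, its optimality conditions are (4). ∎

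**Lemma 2 ([17], Theorem 2.1).** *Let $A$ be the adjacency matrix of $G(N,q)$, and let $r\ge1$. With probability at least $1-N^{-r}$, the following holds. If $A'$ is obtained by deleting the edges at any set of at most $10/q$ vertices, and $A'$ has maximum degree $d'$, then*
$$\|A'-\mathbb EA\|\le Cr^{3/2}\big(\sqrt{Nq}+\sqrt{d'}\big).$$

**Lemma 3 (Pruning).** *Under the hypotheses of Proposition 1, w.h.p. the following statements hold for every $Z$ with $|Z|\le4L^{4/5}/p$.*

*(a) $|V\setminus K|\le2|Z|+2/p$.*

*(b) $\sum_{j\in K,\,j\sim i}u_ju_j^T\succeq\kappa pI$ for every $i\in K$.*

*(c) Let $\Xi=\Omega/p-\mathbf1\mathbf1^T$, $q\in\{4/3,2,4\}$ and $1/q+1/q'=1$. For all vectors $f_i,g_i$ in a Euclidean space,*
$$\Big|\sum_{i,j\in K}\Xi_{ij}\ell_i\ell_j\langle f_i,g_j\rangle\Big|\le C_dL^{-1/4}\Big(\sum_{i\in K}\ell_i\|f_i\|^q\Big)^{1/q}\Big(\sum_{j\in K}\ell_j\|g_j\|^{q'}\Big)^{1/q'}.$$

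The unweighted case $q=2$ of (c), applied to tensor products, is a familiar tool in matrix completion [18].

## Appendix B: Proof of Lemma 3

We use the following Chernoff bound. A sum of independent $[0,1]$-valued variables with mean $M$ is at least $t>M$ with probability at most $(eM/t)^t$. This is at most $e^{-t}$ when $t\ge8M$. Note also that $p/\alpha\ge L/2$.

**Irregular nodes.** For a fixed node, (P2) and (P3) fail with total probability at most
$$e^{-8(d+3)p/\alpha}+\sum_be^{-8pn_b}=o(1/k).$$

For (P1), put $\beta=(1+\varepsilon/4)\alpha$. By Lemma 1(a), $\|u_j\|^2\le\beta$, and $U$ has at most $2(d+3)$ columns. The function $\psi(\theta)=-\log(1-p+pe^{-\theta})$ is concave and vanishes at zero. Hence, for $j\ne i$ and $\theta>0$,
$$\log\mathbb E\exp(-\theta\Omega_{ij}u_ju_j^T/\beta)\preceq-\psi(\theta)u_ju_j^T/\beta.$$
For independent symmetric matrices $M_j$, Theorem 3.6 of [19] states that
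$$\mathbb P\Big\{\lambda_{\max}\Big(\sum_jM_j\Big)\ge t\Big\}\le e^{-\theta t}\operatorname{tr}\exp\Big(\sum_j\log\mathbb Ee^{\theta M_j}\Big).$$
We have $\sum_{j\ne i}u_ju_j^T\succeq(1-\beta)I$ and $\psi(\theta)\ge\bar p(1-2e^{-\theta})$. Thus (P1) fails with probability at most
$$2(d+3)\exp\Big(-\frac{\bar p}\beta\big[(1-2e^{-\theta})(1-\beta)-2\kappa\theta\big]\Big).$$
Take $\theta=\log(40/\varepsilon)$. For large $k$, the bracket is at least $1-3\varepsilon/20$. Also $\bar p/\beta\ge(1+\varepsilon/2)L$. The probability is therefore at most $2(d+3)k^{-1-\varepsilon/4}$.

The expected number of irregular nodes is $o(n/k)=o(1/p)$. So w.h.p. there are at most $1/p$ of them.

**Parts (a) and (b).** Put $\lambda=\kappa p/(4\alpha)\ge\kappa L/8$. For $1\le t\le10L^{4/5}/p$, the probability that some $t$ nodes span at least $\lambda t$ edges is at most
$$\Big[\frac{en}t\Big(\frac{ept}{2\lambda}\Big)^\lambda\Big]^t=\Big[\frac{e^2k}{2\lambda}\Big(\frac{ept}{2\lambda}\Big)^{\lambda-1}\Big]^t.$$
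Since $ept/(2\lambda)\le C_\varepsilon L^{-1/5}$, the bracket is $o(1)$ uniformly in $t$. Thus w.h.p. no such set exists.

Suppose that $t_0\le|Z|+1/p$ nodes are deleted initially. If $t_0=0$, nothing more is deleted. Otherwise, deleting $t_0$ further nodes would produce $2t_0$ nodes spanning more than $2\lambda t_0$ edges. This is impossible, which proves (a). Each surviving node loses at most $\kappa p/(2\alpha)$ terms from the sum in (P1), each of norm at most $2\alpha$. This proves (b).

**Part (c).** Apply Lemma 2 with $r=1$ to each $V_b$, deleting the edges at irregular nodes. The total failure probability is at most $\sum_b1/n_b=o(1)$. By (P3),
$$\|\Xi_{K\cap V_b}\|\le C\sqrt{n_b/p}.$$
Let $I_0=V_0$, $I_b=V_b\setminus V_{b-1}$ and $\omega_b=\max_{i\in I_b}\ell_i$. We have $\omega_0n_0\le2$. For $b\ge1$, we have $n_b\le4|I_{b-1}|$, so $\omega_bn_b\le4\sum_{i\in I_{b-1}}\ell_i$. Consequently,
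$$\sum_b\omega_bn_b\le Cd,\qquad\sum_b\omega_b\le Cd\alpha.$$
Partition the matrix $(\sqrt{\ell_i}\,\Xi_{ij}\sqrt{\ell_j})_{i,j\in K}$ according to the sets $I_b$. For $a\le b$, block $(a,b)$ has squared norm at most $C\omega_a\omega_bn_b/p$. Summing over the blocks bounds the norm of the whole matrix by $Cd\sqrt{\alpha/p}\le C_dL^{-1/2}$.

Give node $i\in K$ the mass $\ell_i$, and define $(Tg)_i=\sum_{j\in K}\Xi_{ij}\ell_jg_j$. This operator is self-adjoint, and we have just bounded its norm on $L^2$. By (P2), its norm on $L^\infty$ is at most $9(d+3)$. The Riesz–Thorin theorem bounds its norm on $L^4$ by $C_dL^{-1/4}$. Duality gives the same bound on $L^{4/3}$.

This proves (c) for scalars. For vectors, apply the scalar bound to $\langle f_i,\xi\rangle$ and $\langle g_j,\xi\rangle$, where $\xi$ is a standard Gaussian vector. Taking expectations and using Hölder's inequality costs only an absolute constant. ∎

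## Appendix C: Lemmas Used for Proofs of Theorems 2 and 3

**Lemma 4 (Least squares in dimension $d$).** *Let $\tilde D$ minimize $\|Y-D'\|_\Omega$ over the EDMs of configurations in $\mathbb R^d$. Then $\|\tilde D-D\|_\Omega\le C_0\eta$ w.h.p., for an absolute constant $C_0$.*

*Proof.* Condition on $\Omega$. Let $\mathcal C$ be the set of nonzero vectors $(D'_{ij}-D_{ij})_{i<j,\,i\sim j}$, normalized to unit length, as $D'$ ranges over these EDMs. For fixed $g$, the sign of $\langle g,v\rangle$ for $v\in\mathcal C$ is the sign of a quadratic polynomial in the $nd$ coordinates.

Any $N\ge nd$ such polynomials have at most $(CN/(nd))^{nd}$ sign patterns [20]. The halfspaces $\{g:\langle g,v\rangle>0\}$, $v\in\mathcal C$, therefore have VC dimension at most $Cnd$. Under any probability measure, such a class has a $\delta$-net of size at most $(C/\delta)^{Cnd}$ in the symmetric-difference metric [21, Ch. 8].

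Under Gaussian measure, the distance between two halfspaces is proportional to the angle between their normals. The same entropy bound thus holds for $\mathcal C$ in the Euclidean metric. Dudley's entropy integral and Gaussian concentration give
$$\sup_{v\in\mathcal C}\langle g,v\rangle\le C\sqrt{nd}$$
with probability at least $1-e^{-nd}$, for standard Gaussian $g$. Substituting this into the optimality inequality $\|\Omega\odot(\tilde D-D)\|_F^2\le2\langle\Omega\odot\mathcal E,\tilde D-D\rangle$ proves the lemma. ∎

**Lemma 5.** *Let $D'$ be an EDM, let $w$ be positive weights, and let $H=(W(D'-D)W)_A$.*

*(a) $\|H\|_*\le2\sqrt{d+1}\,\|H\|_F$.*

*(b) The scores of $D'$ satisfy $\sum_{i\in A}\ell_i\le d+1+\sqrt{d+1}\,\|H\|_F/\mu$.*

*Proof.* In $\mathbb R^A$, let $Q$ project onto the orthogonal complement of $w$ and the columns of $WX$. By (3), $QWDWQ=0$ and $QHQ\preceq0$. Thus $H$ has at most $d+1$ positive eigenvalues. Its trace is zero, so its nuclear norm is twice their sum. This gives (a).

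For (b), use $a=Qe_i$ in (2) and sum over $i\in A$. The result is at most $d+1-\operatorname{tr}(QHQ)/(2\mu)$. Now apply (a). ∎

**Lemma 6 (Noise).** *W.h.p. the following statements hold.*

*(a) For all sets $K$, weights $w_i\in(0,1]$ and EDMs $D'$, the matrix $H=(W(D'-D)W)_K$ satisfies*
$$p^{-1}\big\langle(W(\Omega\odot\mathcal E)W)_K,H\big\rangle\le C\eta\big(\|H\|_F+\|H\|_\Omega\big).$$

*(b) Every set $A$ satisfies $\sum_{i\in A}\sum_{j\sim i}\mathcal E_{ij}^2\le2k\nu^2\max(|A|,L/p)$.*

*Proof.* By scaling, take $\nu=1$.

(a) By Lemma 5(a), it suffices to write $\Omega\odot\mathcal E=E'+E''$, with both matrices supported on the edges, $\|E'\|\le C\sqrt k$ and $\|E''\|_F\le\sqrt n$.

For $t>0$, let $A_t^\pm$ be the adjacency matrix of the edges with $\pm\mathcal E_{ij}>t$. Each has the law of $G(n,k_t/n)$, where $k_t\le ke^{-t^2/2}$, and
$$\Omega\odot\mathcal E=\int_0^\infty(A_t^+-A_t^-)\,dt.$$
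Obtain $\tilde A_t^\pm$ by deleting the edges at nodes of degree greater than $8\max(k_t,k^{1/3})$. By Chernoff's bound, a given node has such a degree with probability at most $\exp(-8k^{1/3})$. The expected number of deleted edges is thus $O(n/k^2)$.

Except with probability $O(k^{-4})$,
$$\|\tilde A_t^+-\tilde A_t^-\|\le C\big(\sqrt{k_t}+k^{1/3}\big).\tag{14}$$
For $k_t\le k^{1/3}$, this follows from the degree bound. For larger $k_t$, it follows from Lemma 2 with $r=4$. Indeed, by Markov's inequality, more than $10n/k_t$ nodes have high degree only with probability $O(k^{-4})$.

Let $M_t=\tilde A_t^+-\tilde A_t^-$ when (14) holds, and $M_t=0$ otherwise. Set $E'=\int_0^{3\sqrt L}M_t\,dt$ and $E''=\Omega\odot\mathcal E-E'$. Then $\|E'\|\le C\sqrt k$. Cauchy–Schwarz gives $\mathbb E\|A_t^+-A_t^--M_t\|_F\le C\sqrt n/k$. Therefore
$$\mathbb E\|E''\|_F\le\frac{C\sqrt{nL}}k+2\int_{3\sqrt L}^\infty\sqrt{nk_t}\,dt=o(\sqrt n).$$
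Markov's inequality completes the proof of (a).

(b) The variable $\xi_i=\sum_{j\sim i}\mathcal E_{ij}^2$ has mean at most $k$ and variance at most $3k$. W.h.p., $\sum_i(\xi_i-\mathbb E\xi_i)^2\le Lnk$. By Cauchy–Schwarz,
$$\sum_{i\in A}\xi_i\le k|A|+k\sqrt{|A|L/p}\le2k\max(|A|,L/p).\qquad∎$$

## References

[1] H. Zhang, Y. Liu, and H. Lei, "Localization from incomplete Euclidean distance matrix: Performance analysis for the SVD-MDS approach," arXiv:1811.12803, 2018.

[2] P. Drineas, A. Javed, M. Magdon-Ismail, G. Pandurangan, R. Virrankoski, and A. Savvides, "Distance matrix reconstruction from incomplete distance information for sensor network localization," in *Proc. IEEE SECON*, 2006.

[3] C. Ding and H. Qi, "Convex optimization learning of faithful Euclidean distance representations in nonlinear dimensionality reduction," *Math. Program.*, vol. 164, 2017.

[4] R. H. Keshavan, A. Montanari, and S. Oh, "Matrix completion from noisy entries," *J. Mach. Learn. Res.*, vol. 11, 2010.

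[5] A. Javanmard and A. Montanari, "Localization from incomplete noisy distance measurements," *Found. Comput. Math.*, vol. 13, 2013.

[6] A. Tasissa and R. Lai, "Exact reconstruction of Euclidean distance geometry problem using low-rank matrix completion," arXiv:1804.04310, 2018.

[7] S. Vishwanath and E. Arias-Castro, "Minimax optimality of classical scaling under general noise conditions," arXiv:2502.00947, 2025.

[8] A. Girão, F. Illingworth, L. Michel, E. Powierski, and A. Scott, "Reconstructing a point set from a random subset of its pairwise distances," *SIAM J. Discrete Math.*, vol. 38, 2024.

[9] D. Barnes, J. Petr, J. Portier, B. Randall Shaw, and A. Sergeev, "Reconstructing almost all of a point set in $\mathbb R^d$ from randomly revealed pairwise distances," arXiv:2401.01882, 2024.

[10] J. A. Kelner, J. Li, A. Liu, A. Sidford, and K. Tian, "Matrix completion in almost-verification time," arXiv:2308.03661, 2023.

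[11] E. Hazan, A. T. Kalai, V. Kanade, C. Mohri, and Y. J. Sun, "Partial matrix completion," in *Proc. NeurIPS*, 2023.

[12] A. El Alaoui and M. W. Mahoney, "Fast randomized kernel ridge regression with statistical guarantees," in *Proc. NeurIPS*, 2015.

[13] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," arXiv:1408.5099, 2014.

[14] N. Alon and N. Kahale, "A spectral technique for coloring random 3-colorable graphs," *SIAM J. Comput.*, vol. 26, 1997.

[15] A. Y. Alfakih, A. Khandani, and H. Wolkowicz, "Solving Euclidean distance matrix completion problems via semidefinite programming," *Comput. Optim. Appl.*, vol. 12, 1999.

[16] F. Barthe, "On a reverse form of the Brascamp–Lieb inequality," *Invent. Math.*, vol. 134, 1998.

[17] C. M. Le, E. Levina, and R. Vershynin, "Concentration and regularization of random graphs," *Random Structures Algorithms*, vol. 51, 2017; arXiv:1506.00669.

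[18] S. Bhojanapalli and P. Jain, "Universal matrix completion," in *Proc. ICML*, 2014.

[19] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[20] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, vol. 133, 1968.

[21] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
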